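\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\pf}{\noindent{\bf Proof:}\ }

\begin{document}

\title{Sharp bounds for the cost of reorientation in registration of diffusion tensor images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharp bounds are proved for the registration of diffusion tensor images with finite strain reorientation and velocities in $H_0^m$, where $m\geq3$ is an integer. On an interior grid of mesh $1/N$, any choice of one rotation per voxel agrees with the Jacobian matrix of a volume preserving diffeomorphism outside a fraction $O(1/N)$ of each voxel. This diffeomorphism has Sobolev distance $O(\log N)$ from the identity, and that order is optimal. For Lipschitz images, the minimal energy tends to an explicit limit as the duration $\tau$ of the flow tends to infinity. The rate is $O(\tau^{-1/(2m-2)})$, and it is attained under a mismatch condition at the boundary. For images with a common constant background the rate is $O(\tau^{-1}\log^2\tau)$, and it is attained on an open dense set of smooth pairs with that background.
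\end{abstract}

\section{Introduction}
Let $\Omega$ be a bounded connected open subset of $\R^3$ whose boundary is Lipschitz, and consider two diffusion tensor images
\[
T,D:\Omega\rightarrow SPD(3),
\]
where $SPD(3)$ is the set of symmetric positive definite $3\times3$ matrices. Registration seeks a transformation $h$ of $\Omega$ which brings the floating image $T$ close to the target $D$. In the framework of Dupuis, Grenander and Miller \cite{DGM}, $h$ is generated by a velocity field $v$ acting for a time $\tau$:
\begin{align}\label{flow}
\partial_s\eta(s;t,x)=v(\eta(s;t,x),s),\qquad \eta(t;t,x)=x,\qquad h(x)=\eta(0;\tau,x).
\end{align}
Tensors have to be rotated as well as moved. The finite strain rule of Alexander et al.\ \cite{APBG}, used in the model of Li et al.\ \cite{Li}, takes the rotation from the polar decomposition of a Jacobian matrix $J_h$:
\begin{align}\label{action}
T\diamond h=R_h[T\circ h]R_h^T,\qquad R_h=\Rot(J_h),\qquad \Rot(J)\triangleq J^T(JJ^T)^{-\frac12}.
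\end{align}

Fix an integer $m\geq3$ and a linear operator $L$ such that $\|Lu\|_{L^2}$ is equivalent to $\|u\|_{H^m}$ on $[H_0^m(\Omega)]^3$. An example is the array of all derivatives of order $m$. With $\mathcal F=L^2(0,\tau;[H_0^m(\Omega)]^3)$, the variational problem is
\begin{align}\label{model}
\bar H(\tau)\triangleq\inf_{v\in\mathcal F}H(v),\qquad H(v)=\int_0^\tau\|Lv(\cdot,t)\|_{L^2}^2dt+E(h),\qquad E(h)\triangleq\int_\Omega\|T\diamond h-D\|^2dx.
\end{align}

\begin{rem}
Han and Zhou \cite{HZ} take $J_h(x)=\nabla(h^{-1})(x)$. The usual finite strain rule for the image $T\circ h$ corresponds to $J_h(x)=\nabla h(x)$. All results below hold for both choices, and for any fixed matrix norm $\|\cdot\|$ in $E$.
\end{rem}

For $m=3$ and bounded images with $T$ continuous almost everywhere, Han and Zhou \cite{HZ} showed that (\ref{model}) has a minimizer, whose transformation is of class $C^{1,\frac12}$. Han \cite{Han} obtained a corresponding result on boxes for fractional orders above $5/2$, other than half-integers. These theorems do not say how well the minimizer matches the images, or how large its $C^{1,\frac12}$ norm is. Rescaling time shows that $1/\tau$ is the weight of the regularization, so both questions concern the behavior of (\ref{model}) for large $\tau$. To our knowledge, neither the limit of $\bar H(\tau)$ nor its rate has been determined. The purpose of this paper is to find them, with matching upper and lower bounds. The central point is that arbitrary rotations of the tensors can be bought at a logarithmic price.

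We need some notation to state the results. Velocities are extended by zero outside $\Omega$. The transformations in (\ref{flow}) form a group $\G$ of diffeomorphisms, which does not depend on $\tau$. For $h\in\G$, put
\begin{align*}
\ell(h)&\triangleq\inf\Big\{\int_0^\tau\|v(\cdot,t)\|_{H^m}dt:\ v\in\mathcal F\text{ generates }h\Big\},\\
M(h)&\triangleq\|\nabla h\|_\infty+\|\nabla(h^{-1})\|_\infty+[\nabla h]_{\frac12}+[\nabla(h^{-1})]_{\frac12}\geq2.
\end{align*}
Here $[\cdot]_{\frac12}$ is the H\"older seminorm, and Jacobian matrices carry the operator norm $|\cdot|$. Thus $\ell(h)$ is the right invariant Sobolev distance from the identity to $h$.

The letters $N,n,\nu$, when used for a resolution, denote sufficiently large powers of $2$. An \emph{$N$-voxel} is a closed cube of the grid $N^{-1}\mathbb Z^3$, and two voxels are \emph{adjacent} if they share a face. A \emph{block} is a finite union of closed dyadic cubes of equal size which lies in $\Omega$ and has connected interior. Every compact subset of $\Omega$ lies in a block.

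The positive constants $c,C$ may depend on $\Omega,m,L$ and on the blocks, balls and images that have been fixed. They never depend on the resolution, on $\tau$, or on the data attached to the voxels. We write $a\asymp b$ if $cb\leq a\leq Cb$.

\begin{thm}\label{thA}
Let $W$ be a block. To each $N$-voxel $V\subset W$ attach a matrix $A_V$ with $\det A_V=1$ and $|A_V|\leq N$. Then there is a smooth volume preserving $\phi\in\G$ which is the identity outside $W$, maps each voxel onto itself, and satisfies
\begin{align}\label{lusin}
|\{x\in V:\nabla\phi(x)\neq A_V\}|\leq\frac CN|V|\quad\text{for all }V,\qquad\quad \ell(\phi)\leq C\log N.
\end{align}
If $|A_V-A_{\tilde V}|\geq1$ for two adjacent voxels, then every $\phi\in\G$ with the first property in (\ref{lusin}) has $\ell(\phi)\geq c\log N$.
\end{thm}

For comparison, a velocity which turns every voxel in place has size $1/N$ and varies on the scale $1/N$, so its $H^m$ norm is of order at least $N^{m-1}$. In Theorem \ref{thA} the order $m$ affects only the constant. We do not claim that the intermediate maps of the flow preserve volume. The first consequence concerns images whose orientations are perturbed voxel by voxel.

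\begin{thm}\label{thB}
Let $W$ be a block and $\tau\geq1$. Let $T$ be bounded, measurable, and constant in the interior of each $N$-voxel $V\subset W$. Let $D=Q_VTQ_V^T$ there, with arbitrary $Q_V\in SO(3)$, and let $D=T$ outside $W$. Then
\begin{align}\label{noise}
\bar H(\tau)\leq C\min\Big\{1,\frac{\log^2(N\tau)}{\tau}\Big\}.
\end{align}
If $T$ is constant and, for some $\gamma>0$, the values of $D$ differ by at least $\gamma$ on at least $\gamma N^3$ pairs of adjacent voxels of $W$, then the reverse inequality holds with $c$ in place of $C$. The constants depend on the images only through $\sup\|T\|$ and $\gamma$.
\end{thm}

Hence, for every order $m$, the model fits arbitrary orientation noise as soon as $\tau\gg\log^2N$. Next, for continuous images on $\bar\Omega$, define
\begin{align}\label{mu}
\mu(x)\triangleq\min_{y\in\bar\Omega,\ Q\in SO(3)}\|QT(y)Q^T-D(x)\|,\qquad E_0\triangleq\int_\Omega\mu^2dx.
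\end{align}
Clearly $\|T\diamond h-D\|\geq\mu$ for every $h$. For the Frobenius norm, $\mu$ depends only on the eigenvalues of the two images.

\begin{thm}\label{thC}
Let $T$ and $D$ be Lipschitz on $\bar\Omega$, and let $\tau$ be large.

{\bf (i)} We have $0\leq\bar H(\tau)-E_0\leq C\tau^{-\frac1{2m-2}}$.

{\bf (ii)} If $\|T(x_0)-D(x_0)\|>\mu(x_0)$ at some $x_0\in\partial\Omega$, then $\bar H(\tau)-E_0\asymp\tau^{-\frac1{2m-2}}$.
\end{thm}

For instance, if $m=3$ and $T\neq D$ are constant tensors with the same eigenvalues, then $\bar H(\tau)\asymp\tau^{-1/4}$. This slow rate is caused by the boundary, whose influence is removed by the following condition.

\medskip
\noindent{\bf (I)} There is a compact $K\subset\Omega$ such that $T=D$ outside $K$ and, for each $x\in K$, the minimum in (\ref{mu}) is attained with $y\in K$.
\medskip

\noindent Condition (I) holds if both images equal the same constant tensor near $\partial\Omega$. It also holds if they agree near $\partial\Omega$ and have the same eigenvalues at every point.

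A lower bound needs a further hypothesis, since $\bar H(\tau)=O(1/\tau)$ when an exact match exists in $\G$. Put $P(A)=(\operatorname{tr}A,\operatorname{tr}A^2,\operatorname{tr}A^3)$, $p=P\circ T$ and $q=P\circ D$. We call $\sigma\in\R^3$ \emph{regular} if $\{y\in\bar\Omega:p(y)=\sigma\}$ is a nonempty subset of $\Omega$ on which $\nabla p$ is invertible. This set is then finite.

\medskip
\noindent{\bf (II)} $T,D\in C^2(\bar\Omega)$, the value $q(x_0)$ is regular for some $x_0\in\Omega$, and one of the following holds:

(a) $\det\nabla q(x_0)=0$;

(b) $p\equiv q$, and $D(x_0)$ is none of the finitely many tensors
\begin{align}\label{finite}
\Rot(G_z)T(y)\Rot(G_z)^T,\qquad G_z\triangleq\nabla p(z)^{-1}\nabla p(x_0),\qquad y,z\in p^{-1}(q(x_0)).
\end{align}

\begin{thm}\label{thD}
Let $T$ and $D$ be Lipschitz on $\bar\Omega$ and satisfy {\rm(I)}, and let $\tau$ be large.

{\bf (i)} We have $0\leq\bar H(\tau)-E_0\leq C\tau^{-1}\log^2\tau$.

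{\bf (ii)} If {\rm(II)} also holds, then $\bar H(\tau)-E_0\asymp\tau^{-1}\log^2\tau$, and the transformation $\hat h$ of every minimizer satisfies
\[
\ell(\hat h)\asymp\log\tau,\qquad \tau^c\leq M(\hat h)\leq\tau^C.
\]

{\bf (iii)} Fix $T_\infty\in SPD(3)$ and $k\geq1$. Among the smooth pairs equal to $T_\infty$ near $\partial\Omega$, with the $C^k(\bar\Omega)$ topology, {\rm(II)} holds on an open dense set.
\end{thm}

So for these pairs the regularity given by \cite{HZ} cannot be made uniform in $\tau$, and $M(\hat h)$ really is exponential in $\ell(\hat h)$. A difference of orientation alone is enough. Take $T(x)=\operatorname{diag}(a+x_1,2a+x_2,3a+x_3)$ with $a$ large, and $D=QTQ^T\not\equiv T$ with a smooth rotation field $Q$ equal to $I$ near $\partial\Omega$. Then $p$ is injective and (II)(b) reduces to $D(x_0)\neq T(x_0)$, so $\bar H(\tau)\asymp\tau^{-1}\log^2\tau$.

\begin{rem}
Prescribing a gradient outside a small set goes back to Alberti \cite{Alb}. Goldstein, Grochulska and Haj{\l}asz \cite{GGH} did this with diffeomorphisms, and theirs is the closest result to Theorem \ref{thA} that we know. What is new here is the sharp bound for $\ell$. The proofs use several known devices. Conjugating by a strong contraction is standard in the study of distortion in diffeomorphism groups, see Calegari and Freedman \cite{CF}. Jerrard and Maor \cite{JM} used squeezing, transport and expansion for Sobolev metrics of low order. Moving small cubes one coordinate at a time, as in Lemma \ref{sort}, resembles the constructions of Ruiz-Balet and Zuazua \cite{RZ}.
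\end{rem}

\section{Preliminary results}
This section collects the estimates and the elementary transformations from which the theorems are built. Composition is written as a product, and $\exp u$ is the time one map of an autonomous field $u$. By time reversal, every $h\in\G$ is also the endpoint of a forward flow. Concatenating and reversing flows gives
\[
\ell(fg)\leq\ell(f)+\ell(g),\qquad\ell(h^{-1})=\ell(h),\qquad\ell(\exp u)\leq\|u\|_{H^m}.
\]
The Cauchy--Schwarz inequality and reparametrization at constant speed give, respectively,
\begin{align}\label{energy}
H(v)\geq\frac c\tau\ell(h)^2+E(h)\ \text{ if $v$ generates $h$},\qquad \bar H(\tau)\leq\frac C\tau\ell(h)^2+E(h)\ \text{ for all }h\in\G.
\end{align}

Let $\varrho(x)=\operatorname{dist}(x,\R^3\setminus\Omega)$ and $\Omega_t=\{\varrho\geq t\}$. Since $\partial\Omega$ is Lipschitz, for small $t$ and all $y\in\bar\Omega$ we have
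\begin{align}\label{lip}
|\Omega\setminus\Omega_t|\leq Ct,\qquad\operatorname{dist}(y,\Omega_t)\leq Ct,\qquad|\Omega\cap B(y,t)|\geq ct^3.
\end{align}
A ball $B(z,r)$ is called \emph{interior} if $\bar B(z,4r)\subset\Omega$. The \emph{core} of an $N$-voxel $V$ is $V'=\{x\in V:\operatorname{dist}(x,\partial V)\geq N^{-2}\}$, so that $|V\setminus V'|\leq6|V|/N$.

\begin{lemma}\label{gron}
Let $f,g,h\in\G$.

{\bf (i)} If $v$ generates $h$, $\alpha=\int\|\nabla v\|_\infty dt$ and $\beta=\int[\nabla v]_{\frac12}dt$, then $M(h)\leq2(1+\beta)e^{3\alpha}$. In particular, $M(h)\leq Ce^{C\ell(h)}$.

{\bf (ii)} $M(fg)\leq CM(f)^2M(g)^2$.

{\bf (iii)} If $T$ is Lipschitz, then $[T\diamond h]_{\frac12}\leq CM(h)^2$ on $\Omega$.
\end{lemma}
\pf {\bf (i)} The Jacobian matrix $\Theta$ of the flow solves $\dot\Theta=\nabla v\,\Theta$ along trajectories, so $|\Theta|\leq e^\alpha$. The difference $\Delta(t)=\Theta(t,x)-\Theta(t,y)$ vanishes initially and satisfies
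\[
|\dot\Delta|\leq\|\nabla v\|_\infty|\Delta|+[\nabla v]_{\frac12}e^{3\alpha/2}|x-y|^{\frac12}.
\]
Gronwall's inequality gives $[\nabla h]_{\frac12}\leq\beta e^{5\alpha/2}$. The same bounds hold for $h^{-1}$. The last assertion follows from $H^m(\R^3)\hookrightarrow C^{1,\frac12}(\R^3)$.

Part {\bf (ii)} follows from the chain rule. For {\bf (iii)}, note that $|J_h(x)^{-1}|\leq M(h)$. Inequality (\ref{polar}) of the Appendix then gives $[R_h]_{\frac12}\leq CM(h)^2$, while $[T\circ h]_{\frac12}\leq CM(h)$.\qed

\medskip
The next lemma is the source of the logarithm.

\begin{lemma}\label{shear}
Let $B(z,r)$ be an interior ball and $\Lambda\geq2$. Let $S(x)=x+f(x)e_i$, where $f\in C^\infty(\R^3)$ does not depend on $x_i$, $|f|\leq2r$ and $\|f\|_{C^m}\leq\Lambda$. Then there is a smooth $\tilde S\in\G$, equal to $S$ on $B(z,r)$ and to the identity outside $B(z,4r)$, with $\ell(\tilde S)\leq C\log\Lambda$.
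\end{lemma}
\pf Take $z=0$, and fix $\chi\in C_c^\infty(B(0,4r))$ equal to $1$ on $B(0,3r)$. Put
\[
Z=\exp\big(-(\log\Lambda)\chi x_ie_i\big),\qquad Y=\exp\big(\Lambda^{-1}\chi fe_i\big).
\]
Then $\ell(Z)\leq C\log\Lambda$ and $\ell(Y)\leq C$. On $B(0,3r)$, the map $Z$ divides the $i$th coordinate by $\Lambda$. If $x\in B(0,r)$, then $Sx\in B(0,3r)$ and $YZx=Zx+\Lambda^{-1}f(x)e_i=ZSx$. So we may take $\tilde S=Z^{-1}YZ$.\qed

\medskip
A shear is constant along its own direction, so it cannot treat all voxels independently. We therefore store the coefficient of each voxel in a tiny translation, which is cheap, and recover it through a commutator with a piecewise quadratic shear.

\begin{lemma}\label{comm}
Fix $i\neq j$. The existence assertion of Theorem \ref{thA} holds for all matrices $A_V=I+a_Ve_ie_j^T$ with $|a_V|\leq N^2$.
\end{lemma}
\pf We may assume that $(i,j)=(1,2)$. Cover $W$ by finitely many balls $B(z,r/2)$ with $B(z,r)$ interior. For large $N$, each voxel of $W$ lies in one of the balls $B(z,r)$, and we divide the voxels into groups accordingly. It suffices to construct, for each group, a map which is the identity outside the voxels of that group, and then to compose these maps. Fix one group and its ball.

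Let $\varepsilon=N^{-2m}$. Choose a smooth $\chi_V$ supported in $V'$ and equal to $1$ at the points of $V$ at distance at least $2N^{-2}$ from $\partial V$, with $|\nabla^k\chi_V|\leq C_kN^{2k}$. Define
\[
u=\sum_Va_V\operatorname{curl}(\chi_Vx_3e_1),\qquad G=\exp(\varepsilon^3u).
\]
The field $u$ is divergence free and equals $a_Ve_2$ where $\chi_V\equiv1$. Since $\|u\|_{C^m}\leq CN^{2m+4}$, we have $\ell(G)\leq C$. The map $G$ preserves volume, maps each core onto itself, and is the identity off the cores.

Choose $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $0\leq\zeta\leq1$, $\zeta(s)=1$ for $|s|\leq\frac12-\frac1N$, and $|\zeta^{(k)}|\leq C_kN^k$. Let $f$ be the $\varepsilon^2$-periodic function given by
\[
f(t)=\zeta(t/\varepsilon^2)\frac{t^2}{2\varepsilon^3}\qquad\text{for }|t|\leq\varepsilon^2/2.
\]
Then $|f|\leq\varepsilon/8$ and $\|f\|_{C^m}\leq N^C$. Put
\[
S(x)=x+f(x_2)e_1,\qquad\phi=S^{-1}G^{-1}SG.
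\]
The map $\phi$ is smooth and preserves volume. The conjugate $S^{-1}G^{-1}S$ maps each set $S^{-1}(V')\subset\operatorname{int}V$ onto itself and is the identity elsewhere. Hence $\phi$ preserves each voxel and is the identity outside the group.

Let $\tilde S$ be given by Lemma \ref{shear}. It agrees with $S$ on each $S^{-1}(V')$, so $\tilde S^{-1}=S^{-1}$ on each $V'$. It follows that $S^{-1}G^{-1}S=\tilde S^{-1}G^{-1}\tilde S$ on all of $\R^3$. Therefore $\phi\in\G$ and $\ell(\phi)\leq C\log N$.

It remains to compute $\nabla\phi$. For $x\in V$, write $x_2=k\varepsilon^2+t$ with $k\in\mathbb Z$ and $|t|\leq\varepsilon^2/2$, and suppose that
\begin{align}\label{good}
\operatorname{dist}(x,\partial V)>3N^{-2},\qquad|t|<\Big(\frac12-\frac2N\Big)\varepsilon^2.
\end{align}
These conditions define an open set whose complement in $V$ has measure at most $22|V|/N$. Since $\varepsilon^3|a_V|\leq\varepsilon^2/N$, the four factors of $\phi$ move $x$ by less than $\varepsilon$ in total. So $G^{\pm1}$ act as translations by $\pm\varepsilon^3a_Ve_2$, and $f$ is evaluated only where $\zeta=1$. Thus
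\[
\phi(x)=x+\big[f(t+\varepsilon^3a_V)-f(t)\big]e_1=x+\Big(a_Vt+\frac12\varepsilon^3a_V^2\Big)e_1,
\]
and $\nabla\phi=I+a_Ve_1e_2^T$ on the set (\ref{good}).\qed

\medskip
The following two lemmas prescribe positions instead of Jacobian matrices.

\begin{lemma}\label{sort}
Let $B(z,r)$ be an interior ball and $U=z+[-\frac r{10},\frac r{10}]^3$. Divide $U$ into $n^3$ equal cubes $\omega$, and let $\omega^*$ be $\omega$ shrunk about its center by the factor $1-1/n$. For any points $y_\omega\in U$, there is $\Pi\in\G$, equal to the identity outside $B(z,4r)$, with $\ell(\Pi)\leq C\log n$ and $|\Pi-y_\omega|\leq C/n$ on each $\omega^*$.
\end{lemma}
\pf Choose the origin and the unit of length so that $U=[-1,1]^3$ and $r=10$. After moving each $y_\omega$ within $U$ by at most $2/n$, we may assume that their second coordinates are distinct multiples of $n^{-4}$.

First apply $\exp(-5(\log n)\chi x)$, with $\chi$ as in Lemma \ref{shear}. It acts on $U$ as multiplication by $n^{-5}$. The cubes $\omega^*$ become an $n\times n\times n$ array of cubes of side less than $2n^{-6}$, with gaps $2n^{-7}$. We move them by four shears, each of which acts on every cube as a translation.

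The first shear is along $e_1$, with a profile depending on $(x_2,x_3)$. It translates the $n^2$ rows parallel to $e_1$ by the distinct amounts $n^{-2},2n^{-2},\dots,1$. The projections of all $n^3$ cubes to the $x_1$-axis are now at mutual distance at least $n^{-7}$.

The second and third shears are along $e_2$ and $e_3$, with profiles depending on $x_1$. They give the center of each cube the last two coordinates of its target $y_\omega$. The projections to the $x_2$-axis are then at mutual distance at least $n^{-4}-2n^{-6}\geq n^{-7}$. The fourth shear is along $e_1$, with a profile depending on $x_2$, and corrects the first coordinate.

Each profile has to take constant values of modulus at most $3$ on sets at mutual distance at least $n^{-7}$. It can therefore be chosen smooth, with $|f|\leq3$ and $\|f\|_{C^m}\leq Cn^{7m}$. The cubes stay in $[-2,2]^3\subset B(0,10)$, so Lemma \ref{shear} applies to all four shears.\qed

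\begin{lemma}\label{trans}
Let $W$ be a block, and attach a point $y_V\in W$ to each $N$-voxel $V\subset W$. Then there is $g\in\G$, equal to the identity outside $W$, with $\ell(g)\leq C\log N$, such that $|g-y_V|\leq C/N$ on each $V$ outside a set of total measure at most $C/N$.
\end{lemma}
\pf We may assume that every $y_V$ is the center of a voxel of $W$. Fix a ball with $\bar B(z,4r)\subset\operatorname{int}W$, and let $U$ be as in Lemma \ref{sort}. Let $s$ be the side of the finitely many dyadic cubes which form $W$. As $\operatorname{int}W$ is connected, a smooth isotopy supported in $\operatorname{int}W$ carries all their centers into $\operatorname{int}U$. Fix one, and call its endpoint $\Psi$.

Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $W$, and let $u=\chi\sum_i\sin(2\pi x_i/s)e_i$. The flow of $u$ preserves each dyadic cube of $W$. Inside such a cube it multiplies each $\cot(\pi x_i/s)$ by $e^{-2\pi t/s}$, and so draws points to the center. On the cores of the voxels, these cotangents are at most $CN^2$ in modulus. Hence, for some $t\leq C\log N$, the map $\Gamma=\Psi\exp(tu)$ satisfies
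\[
\Gamma(W)=W,\qquad\Gamma(V')\subset U\text{ for all }V,\qquad\ell(\Gamma)\leq C\log N.
\]
By Lemma \ref{gron}, $M(\Gamma)\leq N^k$ for a fixed positive integer $k$.

Let $n=N^{3k+3}$. The sets $\Gamma(V')$ are at mutual distance at least $2N^{-k-2}$, so each cube $\omega$ of Lemma \ref{sort} meets at most one of them. Put $y_\omega=\Gamma(y_V)$ if $\omega$ meets $\Gamma(V')$, and $y_\omega=z$ if it meets none. With the resulting $\Pi$, let $g=\Gamma^{-1}\Pi\Gamma$. This map is the identity outside $W$, and $\ell(g)\leq C\log N$.

If $x\in V'$ and $\Gamma x$ lies in some $\omega^*$, then $|g(x)-y_V|\leq CN^k/n$. The remaining points of $W$ have measure at most $C/N+CN^{3k}/n\leq C/N$.\qed

\medskip
Finally, we estimate from both sides the cost of acting at distance $w$ from the boundary. It is of order $w^{3/2-m}$.

\begin{lemma}\label{push}
There is a block $W$ such that, for every large $N$, some $b\in\G$ satisfies
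\[
b(\Omega_{1/N})\subset W,\qquad\ell(b)\leq CN^{m-\frac32},\qquad M(b)\leq N^C.
\]
\end{lemma}
\pf Near a boundary point, $\Omega$ is a Lipschitz epigraph. So there is a vector $\xi$ with $y+tB(\xi,1)\subset\Omega$ for all nearby $y\in\Omega$ and small $t>0$. Applying this to all $y\in B(x,\varrho(x))$ gives $\varrho(x+t\xi)\geq\varrho(x)+t$ for nearby $x\in\Omega$. A partition of unity yields $t_0>0$ and a smooth field $X$ on $\R^3$ with $X\cdot\nabla\varrho\geq1$ almost everywhere in $\{0<\varrho<t_0\}$. By mollifying $\varrho$, we see that it increases at rate at least $1$ along every trajectory of $X$ in this layer.

Fix $j_0$ with $2^{1-j_0}<t_0$. For $j\geq j_0$, choose $\chi_j\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega_{2^{-j}}$, with $|\nabla^k\chi_j|\leq C_k2^{jk}$, and put $u_j=2^{-j}\chi_jX$. Then $\exp u_j$ maps $\Omega_{2^{-j}}$ into $\Omega_{2^{1-j}}$. By (\ref{lip}),
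\[
\|u_j\|_{H^m}\leq C2^{j(m-\frac32)},\qquad\|\nabla u_j\|_\infty\leq C,\qquad[\nabla u_j]_{\frac12}\leq C2^{j/2}.
\]
Take $W\supset\Omega_{2^{1-j_0}}$ and $b=\exp u_{j_0}\cdots\exp u_{\log_2N}$. Summing the first bound estimates $\ell(b)$. Lemma \ref{gron}(i), with $\alpha\leq C\log N$ and $\beta\leq CN^{1/2}$, estimates $M(b)$.\qed

\begin{lemma}\label{layer}
Let $h\in\G$, $0<\kappa\leq1$, and let $w>0$ be small. Then $|h(x)-x|\leq w$ and $|\nabla h(x)-I|\leq2\kappa$ for all $x\in\Omega\setminus\Omega_w$ outside a set of measure at most $C\kappa^{-1}\ell(h)w^{m-\frac12}$.
\end{lemma}
\pf Hardy's inequality on a bounded Lipschitz domain \cite[Theorem 1.4.4.4]{Gr} states that
\[
\|\varrho^{-m}u\|_{L^2}+\|\varrho^{1-m}\nabla u\|_{L^2}\leq C\|u\|_{H^m}\qquad\text{for }u\in H_0^m(\Omega).
\]
Let $X(t,x)$, $0\leq t\leq1$, be a forward flow with velocity $v$ and endpoint $h$, and put $\psi=|\nabla v|+|v|/w$. By Hardy's inequality, the Cauchy--Schwarz inequality and (\ref{lip}),
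\begin{align}\label{hardy}
\int_{\Omega\setminus\Omega_{2w}}\psi(y,t)\,dy\leq Cw^{m-\frac12}\|v(\cdot,t)\|_{H^m}.
\end{align}

For $x\in\Omega\setminus\Omega_w$, let $a(t,x)=\int_0^t\psi(X(s,x),s)ds$. As long as $a(t,x)\leq\kappa$, we have
\[
|X(t,x)-x|\leq w,\qquad|\nabla X(t,x)-I|\leq e^\kappa-1\leq2\kappa,\qquad\det\nabla X(t,x)\geq e^{-3}.
\]
It therefore suffices to estimate $Z=\{x\in\Omega\setminus\Omega_w:a(1,x)>\kappa\}$. We stop each trajectory when $a$ passes $\kappa$ and change variables:
\[
\kappa|Z|\leq\int_0^1\int_{\{x\in\Omega\setminus\Omega_w:\,a(t,x)\leq\kappa\}}\psi(X(t,x),t)\,dxdt\leq e^3\int_0^1\int_{\Omega\setminus\Omega_{2w}}\psi(y,t)\,dydt.
\]
Now use (\ref{hardy}) and take the infimum over $v$.\qed

\section{Proof of Theorems \ref{thA} and \ref{thB}}

\noindent{\bf Proof of Theorem \ref{thA}:}\ By the Appendix, there is a fixed finite sequence of pairs $(i_k,j_k)$, $1\leq k\leq r$, with $i_k\neq j_k$, such that
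\[
A_V=\prod_{k=1}^r\big(I+a_{V,k}e_{i_k}e_{j_k}^T\big),\qquad|a_{V,k}|\leq N^2.
\]
Let $\phi_k$ be the map of Lemma \ref{comm} for the $k$th factor, and let $\phi=\phi_1\cdots\phi_r$. Every $\phi_k$ preserves volume and maps each voxel onto itself. Hence the measures of the exceptional sets in $V$ at most add up, and (\ref{lusin}) follows from the chain rule.

Conversely, suppose that $\phi$ has the first property in (\ref{lusin}) and that $|A_V-A_{\tilde V}|\geq1$ for two adjacent voxels. For large $N$, the matrix $\nabla\phi$ takes these two values at points within distance $3/N$ of each other. So $M(\phi)\geq cN^{1/2}$, and Lemma \ref{gron}(i) gives $\ell(\phi)\geq c\log N$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thB}:}\ The choice $v=0$ gives $\bar H(\tau)\leq C$. Next choose $n$ with $N\tau\leq n<2N\tau$. Apply Theorem \ref{thA} at resolution $n$, attaching $Q_V^T$ to every $n$-voxel contained in $V$. Let $h$ be $\phi$ or $\phi^{-1}$, whichever gives $J_h=\nabla\phi$. Then $T\circ h=T$ almost everywhere, and $R_h=Q_V$ on each $V$ outside a set of total measure $C/n$. Thus $E(h)\leq C/n$ and $\ell(h)\leq C\log n$, and (\ref{noise}) follows from (\ref{energy}).

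For the lower bound, let $h\in\G$ and $t=\min\{N^{-1},c_0M(h)^{-4}\}$. Consider two adjacent voxels on which the values of $D$ differ by at least $\gamma$. Let $x$ be an interior point of one of them within distance $t$ of the common face, and let $x^*$ be its reflection in that face. If $c_0$ is small, Lemma \ref{gron}(iii) gives $\|T\diamond h(x)-T\diamond h(x^*)\|\leq\gamma/2$. So $\|T\diamond h-D\|\geq\gamma/4$ at $x$ or at $x^*$.

The pair of voxels therefore contributes at least $cN^{-2}t$ to $E(h)$. Each voxel belongs to at most six pairs, so by Lemma \ref{gron}(i),
\[
E(h)\geq cNt\geq c\min\{1,Ne^{-C_1\ell(h)}\}.
\]
If $\ell(h)\geq\log(N\tau)/(2C_1)$, the term $c\ell(h)^2/\tau$ in (\ref{energy}) gives the required bound. Otherwise,
\[
Ne^{-C_1\ell(h)}\geq\frac{(N\tau)^{1/2}}{\tau}\geq c\,\frac{\log^2(N\tau)}\tau,
\]
and the term $E(h)$ gives it.\qed

\section{Proof of Theorems \ref{thC} and \ref{thD}}
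We first combine Theorem \ref{thA} with Lemma \ref{trans}, so as to prescribe positions and rotations at the same time.

\begin{lemma}\label{both}
Fix a block $W$ and a positive integer $k$, and let $b\in\G$ satisfy $M(b)\leq N^k$. Let $\mathcal V$ be a family of $N$-voxels contained in $b^{-1}(W)$. For $V\in\mathcal V$, let $y_V\in b^{-1}(W)$ and $Q_V\in SO(3)$. Then there is $h\in\G$, equal to the identity outside $b^{-1}(W)$, with $\ell(h)\leq2\ell(b)+C\log N$, such that
\[
|h-y_V|+|R_h-Q_V|\leq C/N\qquad\text{on each }V\in\mathcal V,
\]
outside a set of total measure at most $C/N$. The constant may depend on $k$, but not on $b$.
\end{lemma}
\pf First, let $n=N^{3k+3}$. The sets $b(V')$ are at mutual distance at least $2N^{-k-2}$, so an $n$-voxel of $W$ meets at most one of them. Give it the target $b(y_V)$ if it meets $b(V')$, and any target in $W$ otherwise. Let $g$ be given by Lemma \ref{trans} at resolution $n$, and put $h_0=b^{-1}gb$. Then $|h_0-y_V|\leq CN^k/n$ on each $V$, outside a set of total measure at most $C/N+CN^{3k}/n$.

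Next we correct the rotation. Put $f=b^{-1}g$ if the convention is $J_h=\nabla h$, and $f=b^{-1}g^{-1}$ if it is $J_h=\nabla(h^{-1})$. By Lemma \ref{gron}, $M(f)\leq N^j$ for a fixed integer $j\geq k$. Let $\nu=N^{4j+4}$. If a $\nu$-voxel $\omega\subset W$ with center $\xi$ meets $b(V')$, set
\[
A_\omega=\lambda_\omega\,[\nabla f(\xi)]^{-1}\,Q_V^T\,\nabla(b^{-1})(\xi),
\]
with $\lambda_\omega>0$ chosen so that $\det A_\omega=1$. For the other $\nu$-voxels set $A_\omega=I$. We have $\lambda_\omega\leq N^{2j}$, and hence $|A_\omega|\leq N^{4j}\leq\nu$. Let $\phi$ be given by Theorem \ref{thA} at resolution $\nu$, and put $F=f\phi b$.

Suppose that $x\in V'$, $z=b(x)\in\omega$ and $\nabla\phi(z)=A_\omega$. The last requirement removes a set of points $x$ of total measure at most $CN^{3j}/\nu$. By the chain rule,
\[
\lambda_\omega^{-1}\nabla F(x)=\Big(\nabla f(\phi(z))[\nabla f(\xi)]^{-1}\Big)\,Q_V^T\,\Big(\nabla(b^{-1})(\xi)[\nabla(b^{-1})(z)]^{-1}\Big).
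\]
Since $z,\phi(z),\xi\in\omega$, the two outer factors differ from $I$ by at most $CN^{2j}\nu^{-1/2}=CN^{-2}$. The map $\Rot$ is invariant under positive scalars, and $\Rot(Q_V^T)=Q_V$. So (\ref{polar}) gives $|\Rot(\nabla F(x))-Q_V|\leq CN^{-2}$.

Finally, take $h=F=b^{-1}g\phi b$ in the first convention, and $h=F^{-1}=b^{-1}\phi^{-1}gb$ in the second. In both cases $J_h=\nabla F$. Since $\phi^{\pm1}$ move no point by more than $\sqrt3/\nu$, we also have $|h-h_0|\leq\sqrt3N^j/\nu$ everywhere. The statements on $\ell(h)$ and on the support follow from these formulas for $h$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thC}:}\ {\bf (i)} Take $W$ and $b$ from Lemma \ref{push}, and let $\mathcal V$ consist of all $N$-voxels contained in $\Omega_{1/N}$. By (\ref{lip}), they cover $\Omega$ up to measure $C/N$. For each $V$, choose a pair $(y,Q_V)$ attaining the minimum (\ref{mu}) at the center of $V$, and then a point $y_V\in\Omega_{1/N}$ with $|y_V-y|\leq C/N$.

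Let $h$ be given by Lemma \ref{both}. The functions $T$, $D$ and $\mu$ are Lipschitz, so $\|T\diamond h-D\|\leq\mu+C/N$ outside a set of measure $C/N$. On that set the integrand of $E$ is bounded. By (\ref{energy}),
\[
\bar H(\tau)-E_0\leq C\Big(\frac{N^{2m-3}}\tau+\frac1N\Big),
\]
and we choose $N\asymp\tau^{1/(2m-2)}$.

{\bf (ii)} By continuity there are $r,\kappa,\gamma\in(0,\frac14)$ such that
\[
\|\Rot(J)T(y)\Rot(J)^T-D(x)\|^2\geq\mu(x)^2+\gamma\qquad\text{for }x,y\in\bar\Omega\cap B(x_0,2r),\ |J-I|\leq2\kappa.
\]
Since $\partial\Omega$ is locally a graph, the set $B(x_0,r)\cap(\Omega\setminus\Omega_w)$ has measure at least $c_1w$ for small $w$.

Given $h\in\G$, take $w=\theta(1+\ell(h))^{-2/(2m-3)}$ and apply Lemma \ref{layer} to $h$ and to $h^{-1}$. The two exceptional sets have total measure at most $C\kappa^{-1}\theta^{m-3/2}w$. This is less than $c_1w/2$ for a small fixed $\theta<r$. As $\|T\diamond h-D\|\geq\mu$ everywhere, we conclude that
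\begin{align}\label{bdry}
E(h)-E_0\geq c(1+\ell(h))^{-\frac2{2m-3}}\qquad\text{for all }h\in\G.
\end{align}
If $\ell(h)\geq\tau^{(2m-3)/(4m-4)}$, then $\ell(h)^2/\tau\geq\tau^{-1/(2m-2)}$. Otherwise the right side of (\ref{bdry}) is at least $c\tau^{-1/(2m-2)}$. The result follows from (\ref{energy}).\qed

\medskip
For the interior lower bound, we use the fact that a close match of the eigenvalues determines the Jacobian matrix, and with it the rotation.

\begin{lemma}\label{rigid}
If {\rm(II)} holds, there is $\gamma>0$ such that $E(h)-E_0\geq M(h)^{-\gamma}$ for all $h\in\G$.
\end{lemma}
\pf Otherwise there are $h_k\in\G$ with $E(h_k)-E_0<M_k^{-k}$, where $M_k=M(h_k)\geq2$. Call a sequence $a_k$ \emph{negligible} if $a_kM_k^j\to0$ for every fixed $j$. Then $E(h_k)-E_0$ is negligible.

Put $\psi_k=\|T\diamond h_k-D\|^2-\mu^2\geq0$. These functions are uniformly bounded, and $[\psi_k]_{\frac12}\leq CM_k^2$ by Lemma \ref{gron}(iii). If $\psi_k(x)=s$, then $\psi_k\geq s/2$ on $\Omega\cap B(x,cs^2M_k^{-4})$. By (\ref{lip}), this gives $E(h_k)-E_0\geq cs^7M_k^{-12}$. Hence $\sup_\Omega\psi_k$ is negligible.

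Two symmetric matrices with the same value of $P$ are conjugate by a rotation. In case (a), the range of $p$ contains a neighborhood of $q(x_0)$, so $\mu=0$ on an open neighborhood $O\subset\Omega$ of $x_0$. In case (b), $\mu=0$ on $O=\Omega$. Let
\[
u_k=p\circ h_k-q=P(T\diamond h_k)-P(D).
\]
Then $\delta_k=\sup_O|u_k|$ is negligible, and $[\nabla u_k]_{\frac12}\leq CM_k^2$. Taylor's formula gives
\[
|\nabla u_k(x)|\leq2\delta_k/r+CM_k^2r^{\frac12}\qquad\text{whenever }\bar B(x,r)\subset O.
\]
Take $r=\delta_k^{1/2}$; if $\delta_k=0$ there is nothing to estimate. We find that
\begin{align}\label{jet}
(\nabla p\circ h_k)\nabla h_k-\nabla q\quad\text{is negligible, uniformly on compact subsets of }O.
\end{align}
Passing to a subsequence, $h_k(x_0)\to y$ with $p(y)=q(x_0)$. In particular, $\nabla p(y)$ is invertible.

In case (a), (\ref{jet}) shows that $\det\nabla p(h_k(x_0))\det\nabla h_k(x_0)$ is negligible. This contradicts $\det\nabla h_k\geq M_k^{-3}$.

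In case (b), (\ref{jet}) gives $\nabla h_k(x_0)\to G_y$. Along a further subsequence, $z_k=h_k^{-1}(x_0)$ converges to some $z\in\bar\Omega$. Since $p(x_0)-p(z_k)=u_k(z_k)\to0$, we have $p(z)=q(x_0)$, and so $z\in\Omega$. Applying (\ref{jet}) at $z_k$ gives
\[
\nabla(h_k^{-1})(x_0)=[\nabla h_k(z_k)]^{-1}\to G_z.
\]
Thus, in either convention, $T\diamond h_k(x_0)$ converges to one of the tensors (\ref{finite}). It also converges to $D(x_0)$, because $\psi_k(x_0)\to0$ and $\mu=0$. This contradicts (b).\qed

\medskip
\noindent{\bf Proof of Theorem \ref{thD}:}\ {\bf (i)} Let $W\supset K$ be a block and let $\mathcal V$ consist of all its $N$-voxels. At the center $x$ of each $V$, the minimum (\ref{mu}) is attained by a pair $(y_V,Q_V)$ with $y_V\in W$. This follows from (I) if $x\in K$, and otherwise we take $(x,I)$.

Apply Lemma \ref{both} with $b$ the identity. Outside $W$ we have $T\diamond h=T=D$. Inside $W$ we argue as for Theorem \ref{thC}(i). This gives
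\[
\bar H(\tau)-E_0\leq C\Big(\frac{\log^2N}\tau+\frac1N\Big),
\]
and we choose $N\asymp\tau$.

{\bf (ii)} By (\ref{energy}) and Lemmas \ref{rigid} and \ref{gron}(i),
\[
H(v)-E_0\geq\frac c\tau\ell(h)^2+ce^{-C_1\ell(h)}.
\]
If $\ell(h)\geq(\log\tau)/(2C_1)$, the first term is at least $c\tau^{-1}\log^2\tau$. Otherwise the second is at least $c\tau^{-1/2}$, which is larger for large $\tau$. This proves the lower bound for $\bar H(\tau)-E_0$.

For a minimizer, part (i) and (\ref{energy}) give $\ell(\hat h)\leq C\log\tau$ and $E(\hat h)-E_0\leq C\tau^{-1}\log^2\tau$. The first estimate and Lemma \ref{gron}(i) give $M(\hat h)\leq\tau^C$. The second and Lemma \ref{rigid} give $M(\hat h)\geq\tau^c$, and then $\ell(\hat h)\geq c\log\tau$ by Lemma \ref{gron}(i).

{\bf (iii)} Consider the pairs for which there is a closed ball $B\subset\Omega$ such that every value in $q(B)$ is regular and $\det\nabla q$ takes both signs in $B$. They satisfy (II)(a).

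This property is open in $C^1$. Indeed, the sign change persists under small perturbations. By compactness, $q(B)$ remains disjoint from $p(\partial\Omega)$ and from the critical values of $p$. By the inverse function theorem, it remains in the range of $p$.

To prove density, fix a ball on which $T=D=T_\infty$, and a cutoff $\chi$ supported in it and equal to $1$ near its center $y_0$. Write tensors in an eigenbasis of $T_\infty$. Let $T_1$ be diagonal, close to $T_\infty$, with distinct eigenvalues. For small $\varepsilon>0$, replace $T$ by
\[
\tilde T=T+\chi\big(T_1-T_\infty+\varepsilon\operatorname{diag}(x-y_0)\big).
\]
The map $\tilde p=P\circ\tilde T$ is a local diffeomorphism at $y_0$. By Sard's theorem, there is $x_0$ arbitrarily close to $y_0$ such that $\tilde p(x_0)$ is regular. With $\xi=x-x_0$, replace $D$ by
\[
\tilde D=D+\chi\big(\tilde T(x_0)-T_\infty+\varepsilon\operatorname{diag}(\xi_1,\xi_2,\xi_3^2)\big).
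\]
Then $\tilde q=P\circ\tilde D$ satisfies $\tilde q(x_0)=\tilde p(x_0)$, and $\det\nabla\tilde q$ changes sign with $\xi_3$ near $x_0$. Regular values form an open set, so a small ball $B$ about $x_0$ has the required properties. Both perturbations can be made arbitrarily small in $C^k$.\qed

\section*{Appendix: Two calculations with matrices}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first recall a known perturbation bound for the polar factor (see \cite{RCL}). If $|A^{-1}|,|B^{-1}|\leq M$, then in the Frobenius norm
\begin{align}\label{polar}
|\Rot(A)-\Rot(B)|_F\leq M|A-B|_F.
\end{align}
Indeed, let $A=Q_1U_1$ and $B=Q_2U_2$ be the polar decompositions, so that $\Rot(A)=Q_1^T$, $\Rot(B)=Q_2^T$ and $U_1,U_2\geq M^{-1}I$. With $X=Q_1-Q_2$, we have
\[
\operatorname{tr}\big((A-B)^TX\big)=\frac12\operatorname{tr}\big((U_1+U_2)X^TX\big)\geq M^{-1}|X|_F^2,
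\]
and (\ref{polar}) follows from the Cauchy--Schwarz inequality.

Next we give the factorization used for Theorem \ref{thA}. Write $\Sigma_{ij}(a)=I+ae_ie_j^T$. If $\det A=1$ and $|A|\leq N$, the singular value decomposition can be written as
\[
A=Q_1\operatorname{diag}(s,s^{-1},1)\operatorname{diag}(1,t^{-1},t)Q_2,\qquad Q_1,Q_2\in SO(3),\quad N^{-2}\leq s,t\leq N.
\]
Using Euler angles and halving each angle, we write $Q_1$ and $Q_2$ as products of six rotations in a fixed sequence of coordinate planes, with angles $|\theta|\leq\pi/2$. In the $(1,2)$-plane, such a rotation is given by the three shear formula \cite{Pa}
\[
\Sigma_{12}\big(-\tan\tfrac\theta2\big)\,\Sigma_{21}(\sin\theta)\,\Sigma_{12}\big(-\tan\tfrac\theta2\big).
\]
For the diagonal factors we use
\[
\operatorname{diag}(s,s^{-1},1)=\Sigma_{12}(s)\Sigma_{21}(-s^{-1})\Sigma_{12}(s)\,\Sigma_{12}(-1)\Sigma_{21}(1)\Sigma_{12}(-1).
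\]
The other planes are treated in the same way. Hence $A$ is a product of matrices $\Sigma_{ij}(a)$ with $|a|\leq N^2$, and the sequence of pairs $(i,j)$ does not depend on $A$.

\end{document}
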